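# A Simpler Regret Analysis against Dynamic Strategies in Gradually Evolving Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Lee, Chiang and Wu proved that a variant of gradient descent has regret $O(\sqrt{D_2(1+S_2)})$ when the linear losses have deviation $D_2$ and the offline strategies have deviation $S_2$. We give a simpler proof, for the same algorithm and with explicit constants. It compares both players with one number, the total distance cut off by the algorithm's projections. The offline player cannot gain much more than this number, and the online player cannot gain much less. The proof needs neither the three-point inequality nor any distance between the two players. The same argument gives their bounds for prediction with expert advice, without relative entropy.*

**Keywords:** Online algorithm; Dynamic regret; Deviation; Huber function

## 1. Introduction

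In online learning, a player commits to a decision in each of $T$ rounds before seeing that round's loss. Its regret is the amount by which its total loss exceeds that of an offline algorithm which knows all the losses in advance. Two basic instances are online linear optimization (OLO), solved by gradient descent [21], and prediction with expert advice, solved by Hedge [6].

Smaller regret is possible when consecutive loss vectors are close [5]. In another direction, one can compete with offline algorithms that move slowly [7, 21]. Lee, Chiang and Wu [10] combined the two settings. Their main theorem bounds the regret of their Modified-GP algorithm by $O(\sqrt{D_2(1+S_2)})$, where $D_2$ and $S_2$ are the deviations of the losses and of the offline strategies. For $N$ experts they obtained the analogous bound $O(\sqrt{D_\infty(\ln N+S_1\ln(NT))})$.

The proofs of these bounds that we know of share one plan. Write $f^t$ for the loss vector, $\hat x^t$ for the point played, $\pi^t$ for the offline strategy, and $x^{t+1}$ for the next auxiliary iterate. The regret of round $t$ is split as

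$$\langle f^t-f^{t-1},\hat x^t-x^{t+1}\rangle+\langle f^{t-1},\hat x^t-x^{t+1}\rangle+\langle f^t,x^{t+1}-\pi^t\rangle .$$

The last two terms are each bounded by the three-point inequality [10, Lemma 3.1], which produces six squared distances or relative entropies. The first term is bounded by a stability estimate or by Young's inequality. The distances to $\pi^t$ are then rearranged to account for the motion of $\pi^t$.

**Contributions.** We replace this plan by two separate estimates. Let $\eta$ be the learning rate, let $C$ be the total distance cut off when the auxiliary iterates are projected onto the unit ball, and call the negative of a total loss a gain. We show that

$$\eta\cdot(\text{offline gain})\le C+1+S_2,\qquad \eta\cdot(\text{online gain})\ge C-\eta-\tfrac12\eta^2D_2 .$$

The first estimate is the Cauchy–Schwarz inequality and a summation by parts, and it does not involve the points played. The second comes from the triangle inequality and one expanded square, and it does not involve the offline algorithm. For experts, $C$ becomes the sum of the logarithms of Hedge's normalizing constants.

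This proves all three upper bounds of [10] (Theorems 3.1, 4.1 and 4.2, whose numbers we keep) for the original algorithms. The proof of the main theorem cites nothing, and the expert bounds cite only Hoeffding's lemma. Table 1 shows what is saved.

*Table 1. Ingredients of the two analyses.*

| | Usual proof | This paper |
|---|---|---|
| Three-term split of the regret | every round | not used |
| Three-point inequality | twice per round | not used |
| Potential for OLO | distance to the moving $\pi^t$ | one fixed function of the norm |
| Tools for experts | relative entropy, Pinsker | Jensen, Hoeffding |
| Summation by parts | once | once |

**Related Work.** The two-step update is due to Chiang et al. [5] in online learning, and it goes back to Popov [15] for saddle points. The usual analysis appears in [14, 5, 16]. The shortest dynamic version we know is the proof of Lemma 1 of Jadbabaie et al. [9], specialized to a fixed learning rate; see also [20, Theorem 1] and [18, Lemma 1]. Meng and Liu [12] work with conjugate functions but keep the three-term split. The recent simplification of Yu and Zhao [19] concerns smooth nonlinear losses, and it takes a bound of the present type as a hypothesis.

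Our ingredients have precedents.

- Treating the point played as the gradient of a smooth potential is classical [4]. Steinhardt and Liang [17] do so for optimistic lazy updates against a static comparator. Our two lemmas are inequalities of this kind, for Huber's function [8] and for log-sum-exp.
- Using the online iterates to bound the loss of a moving offline algorithm is the primal–dual idea of Buchbinder et al. [2]; see also [1].
- The vectors removed by projection appear in McMahan's account of greedy projection [11], and in the dynamic analysis of a different algorithm by Mhaisen and Iosifidis [13].
- For experts, our offline estimate is essentially the fixed-share argument of [7, 3].

What we add is the resulting short proof, which we have not seen elsewhere. It does not keep the negative terms that the usual analysis provides for nonlinear losses and games, and the theorems of [10] do not need them.

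## 2. Preliminary

The *$\ell_p^q$-deviation* of vectors $v^1,\dots,v^T$ is $\sum_{t=2}^T\|v^t-v^{t-1}\|_p^q$.

In the *OLO problem* of [10], the feasible set $X$ is the Euclidean unit ball of $\mathbb R^N$, so the projection onto it is $\Pi_X(v)=v/\max\{1,\|v\|_2\}$. In round $t$ the algorithm plays $\hat x^t\in X$ and then sees $f^t$, where $\|f^t\|_2\le1$. Its regret against $\pi^1,\dots,\pi^T\in X$ is $\sum_{t=1}^T\langle f^t,\hat x^t-\pi^t\rangle$. The *$(D_2,S_2)$-regret* is the supremum of this sum over losses of $\ell_2^2$-deviation at most $D_2$ and strategies of $\ell_2^1$-deviation at most $S_2$.

In *prediction with expert advice* there are $K$ actions and $N\ge2$ experts, and $f^t\in[-1,1]^K$. In round $t$, expert $j$ announces a distribution $\xi_j^t$ over the actions. The online and offline algorithms pick distributions $\hat x^t$ and $\pi^t$ over the experts, and play $p^t=\sum_j\hat x_j^t\xi_j^t$ and $q^t=\sum_j\pi_j^t\xi_j^t$ respectively. The *$(D_\infty,S_1,V_1)$-regret* is the supremum of $\sum_t\langle f^t,p^t-q^t\rangle$ under three constraints: the losses have $\ell_\infty^2$-deviation at most $D_\infty$, the $\pi^t$ have $\ell_1^1$-deviation at most $S_1$, and $\sum_{t=2}^T\max_j\|\xi_j^t-\xi_j^{t-1}\|_1^2\le V_1$.

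We use two standard facts, the second only in Section 4.

**Fact 1** (summation by parts). *For any vectors $a^1,\dots,a^{T+1}$ and $\pi^1,\dots,\pi^T$,*

$$\sum_{t=1}^T\langle a^{t+1}-a^t,\pi^t\rangle=\langle a^{T+1},\pi^T\rangle-\langle a^1,\pi^1\rangle+\sum_{t=2}^T\langle a^t,\pi^{t-1}-\pi^t\rangle .$$

**Fact 2** (Hoeffding's lemma [4, Section A.1.1]). *If a random variable $Y$ satisfies $|Y|\le b$, then $\ln\mathbb E\,e^Y\le\mathbb E\,Y+b^2/2$.*

For the analysis, we run each algorithm's update once more to define its variables with index $T+1$.

## 3. Online Linear Optimization Problem

Throughout this section, $\|\cdot\|$ is the Euclidean norm. The algorithm of [10] is the following.

> **Algorithm 1** Modified-GP
>
> 1. In round $1$, set $x^1=\hat x^1=0$ and play $\hat x^1$.
> 2. In round $t\ge2$:
>    - (a) set $y^t=x^{t-1}-\eta f^{t-1}$ and $x^t=\Pi_X(y^t)$;
>    - (b) set $\hat y^t=x^t-\eta f^{t-1}$ and play $\hat x^t=\Pi_X(\hat y^t)$.

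**Theorem 3.1.** *For every $\eta>0$, the $(D_2,S_2)$-regret of* Modified-GP *is at most*

$$1+\frac{\eta D_2}{2}+\frac{1+S_2}{\eta}.$$

*For $\eta=\sqrt{(1+S_2)/D_2}$, this equals $1+\frac32\sqrt{D_2(1+S_2)}$.*

The additive $1$ also occurs in the proof in [10], where it is absorbed into the $O(\cdot)$. It cannot be removed: a constant unit loss $f$ and $\pi^t=-f$ force regret at least $1$ while both deviations vanish. If $D_2=0$, the choice $\eta=1+S_2$ gives regret at most $2$.

**Proof.** Let $c_t=\|y^{t+1}-x^{t+1}\|$ be the distance cut off by the projection in Step 2(a), and let $C=\sum_{t=1}^Tc_t$.

*The offline algorithm.* We have $-\eta f^t=(y^{t+1}-x^{t+1})+(x^{t+1}-x^t)$. All the $x^t$ and $\pi^t$ lie in the unit ball and $x^1=0$, so the Cauchy–Schwarz inequality and Fact 1 give

$$-\eta\sum_{t=1}^T\langle f^t,\pi^t\rangle\le C+\sum_{t=1}^T\langle x^{t+1}-x^t,\pi^t\rangle\le C+1+S_2. \tag{1}$$

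*The online algorithm.* Consider Huber's function

$$H(v)=\int_0^{\|v\|}\min\{s,1\}\,ds .$$

Outside $X$ it grows at unit rate along rays, so $H(y^{t+1})=H(x^{t+1})+c_t$. The next lemma is proved in Subsection 3.1.

**Lemma 3.1.** *For $x\in X$ and $y,z\in\mathbb R^N$,*

$$H(y)-H(x)\le\langle\Pi_X(z),y-x\rangle+\tfrac12\|y-z\|^2 .$$

For $t\ge2$, the lemma with $(x,y,z)=(x^t,y^{t+1},\hat y^t)$ reads

$$\eta\langle f^t,\hat x^t\rangle+c_t+H(x^{t+1})-H(x^t)\le\tfrac12\eta^2\|f^t-f^{t-1}\|^2 .$$

For $t=1$, the left side equals $H(y^2)\le\|y^2\|\le\eta$. Summing over $t$ and using $H(x^1)=0\le H(x^{T+1})$, we get

$$\eta\sum_{t=1}^T\langle f^t,\hat x^t\rangle\le-C+\eta+\tfrac12\eta^2D_2. \tag{2}$$

Add (1) and (2), and divide by $\eta$. □

### 3.1. Proof of Lemma 3.1

The integrand defining $H$ is at most $1$ and at most $s$. Hence $H$ is $1$-Lipschitz, and $H(v)\le\frac12\|v\|^2$ with equality on $X$. Let $p=\Pi_X(z)$. Then $\|z-p\|=\langle p,z-p\rangle$, since both sides equal $\max\{0,\|z\|-1\}$. Therefore

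$$H(y)\le H(p+y-z)+\|z-p\|\le\tfrac12\|p+y-z\|^2+\langle p,z-p\rangle=\langle p,y\rangle-\tfrac12\|p\|^2+\tfrac12\|y-z\|^2 .$$

Now subtract $H(x)=\frac12\|x\|^2\ge\langle p,x\rangle-\frac12\|p\|^2$. □

Geometrically, $p$ is the gradient of $H$ at $z$, and we have compared both $H(y)$ and $H(x)$ with the tangent plane at $z$.

### 3.2. Other Feasible Sets

Lee, Chiang and Wu work on the ball and note that their result extends to other sets. So does this proof. Let $X$ be closed and convex, contain $0$, and lie in the ball of radius $R$ about $0$. Put

$$H(v)=\max_{w\in X}\left(\langle v,w\rangle-\tfrac12\|w\|^2\right),\qquad c_t=\langle y^{t+1}-x^{t+1},x^{t+1}\rangle .$$

On the unit ball these agree with the earlier definitions. The maximand equals $\frac12\|v\|^2-\frac12\|v-w\|^2$, so the maximum is attained at $\Pi_X(v)$. It follows that $0\le H(v)\le\frac12\|v\|^2$, that the upper bound is an equality on $X$, and that $H(y^{t+1})=H(x^{t+1})+c_t$.

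The standard property of projections is that $\Pi_X(v)$ maximizes $\langle v-\Pi_X(v),w\rangle$ over $w\in X$. With $v=y^{t+1}$, it gives $\langle y^{t+1}-x^{t+1},\pi^t\rangle\le c_t$, so (1) holds with right side $C+R^2+RS_2$. With $v=z$, it gives $H(y)\le H(p+y-z)+\langle p,z-p\rangle$, so Lemma 3.1 follows as before. Finally, $H(y^2)\le\eta R\|f^1\|$. The regret is thus at most

$$R\|f^1\|+\frac{\eta D_2}{2}+\frac{R^2+RS_2}{\eta}.$$

## 4. Prediction with Expert Advice

We first treat the case $K=N$ in which expert $j$ always recommends action $j$, and then reduce the general case to it.

### 4.1. A Simple Start

Here the regret is $\sum_t\langle f^t,\hat x^t-\pi^t\rangle$. The algorithm of [10] has parameters $\eta>0$ and $\beta\in(0,1)$.

> **Algorithm 2** Modified-Hedge
>
> 1. In round $1$, let $x^1=\hat x^1$ be uniform and play $\hat x^1$.
> 2. In round $t\ge2$:
>    - (a) set $\bar Z^t=\sum_jx_j^{t-1}e^{-\eta f_j^{t-1}}$;
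>    - (b) set $x_i^t=(1-\beta)\,x_i^{t-1}e^{-\eta f_i^{t-1}}/\bar Z^t+\beta/N$ for each $i$;
>    - (c) play the distribution $\hat x^t$ with $\hat x_i^t$ proportional to $x_i^te^{-\eta f_i^{t-1}}$.

Write

$$L=\ln N+S_1\ln\frac N\beta+T\ln\frac1{1-\beta}.$$

For $\beta=1/(T+1)$ the last term is at most $1$, so $L=O(\ln N+S_1\ln(NT))$. The choice $\beta=S_1/T$ of [10] gives the same order whenever it lies in $(0,\frac12]$, since then the last term is at most $2S_1$, and $S_1\ln(1/S_1)\le1$.

**Theorem 4.1.** *If the losses have $\ell_\infty^2$-deviation at most $D_\infty$ and the offline strategies have $\ell_1^1$-deviation at most $S_1$, then the regret of* Modified-Hedge *is at most $2+\eta D_\infty/2+L/\eta$. For $\beta=1/(T+1)$ and $\eta=\sqrt{L/D_\infty}$, this is*

$$2+O\left(\sqrt{D_\infty(\ln N+S_1\ln(NT))}\right).$$

As before, an additive constant for the first round is unavoidable, and when the deviation is zero one takes $\eta=L$.

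**Proof.** Let $c_t=\ln\bar Z^{t+1}$ and $C=\sum_{t=1}^Tc_t$.

*The offline algorithm.* Put $a_i^t=\ln x_i^t$. Dropping $\beta/N$ from Step 2(b) and taking logarithms gives

$$-\eta f_i^t\le c_t+a_i^{t+1}-a_i^t+\ln\frac1{1-\beta}.$$

Average over $i$ with weights $\pi_i^t$, and sum over $t$. Since $a_i^1=-\ln N$ and $-\ln(N/\beta)\le a_i^t\le0$, Fact 1 yields

$$-\eta\sum_{t=1}^T\langle f^t,\pi^t\rangle\le C+L. \tag{3}$$

*The online algorithm.* The counterpart of Lemma 3.1 is the following, proved in Subsection 4.2.

**Lemma 4.1.** *For $t\ge2$, we have $\eta\langle f^t,\hat x^t\rangle+c_t\le\frac12\eta^2\|f^t-f^{t-1}\|_\infty^2$.*

For $t=1$, each of the two terms on the left is at most $\eta$. Hence

$$\eta\sum_{t=1}^T\langle f^t,\hat x^t\rangle\le-C+2\eta+\tfrac12\eta^2D_\infty. \tag{4}$$

Add (3) and (4), and divide by $\eta$. □

### 4.2. Proof of Lemma 4.1

Let $\mathbb E$ denote expectation over an index $i$ drawn from $\hat x^t$. By Step 2(c), $x_i^t$ is proportional to $\hat x_i^te^{\eta f_i^{t-1}}$. Therefore

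$$\begin{aligned}c_t&=\ln\mathbb E\,e^{-\eta(f_i^t-f_i^{t-1})}-\ln\mathbb E\,e^{\eta f_i^{t-1}}\\&\le-\eta\langle f^t-f^{t-1},\hat x^t\rangle+\tfrac12\eta^2\|f^t-f^{t-1}\|_\infty^2-\eta\langle f^{t-1},\hat x^t\rangle,\end{aligned}$$

by Fact 2 for the first logarithm and Jensen's inequality for the second. The two inner product terms add up to $-\eta\langle f^t,\hat x^t\rangle$. □

### 4.3. A Generalized Case

For arbitrary advice we keep the reduction of [10], and include it for completeness. Their algorithm Modified-Hedge2 runs Algorithm 2 on the expert losses $g_j^t=\langle f^t,\xi_j^t\rangle\in[-1,1]$, and plays $p^t=\sum_j\hat x_j^t\xi_j^t$.

**Theorem 4.2.** *The $(D_\infty,S_1,V_1)$-regret of* Modified-Hedge2 *is at most $2+\eta(D_\infty+V_1)+L/\eta$. For $\beta=1/(T+1)$ and $\eta=\sqrt{L/(D_\infty+V_1)}$, this is*

$$2+O\left(\sqrt{(D_\infty+V_1)(\ln N+S_1\ln(NT))}\right).$$

**Proof.** The regret equals $\sum_t\langle g^t,\hat x^t-\pi^t\rangle$. For each $j$ and each $t\ge2$,

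$$|g_j^t-g_j^{t-1}|=\left|\langle f^t-f^{t-1},\xi_j^t\rangle+\langle f^{t-1},\xi_j^t-\xi_j^{t-1}\rangle\right|\le\|f^t-f^{t-1}\|_\infty+\|\xi_j^t-\xi_j^{t-1}\|_1 .$$

So the $g^t$ have $\ell_\infty^2$-deviation at most $2(D_\infty+V_1)$, and Theorem 4.1 applies. □
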